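# Misspecified Log-Density ANOVA Models: Optimal Rates with Two Continuous Variables per Interaction, No Polynomial Rate with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-density ANOVA model drops high-order interactions, so a fitted model estimates a best approximation to the true density. Existing convergence rates assume that the model is correct, or that this approximation is bounded and smooth. This paper asks whether smoothness of the density itself is enough. For mixed data, the answer depends on how many continuous variables may share an interaction. With at most two, and any number of categorical variables, the best approximation is as smooth as the density and can be estimated at the optimal dimension-reduced rate. With three, no prescribed degree of smoothness is enough in general. We construct a fixed model, with vector-valued continuous variables, and a positive density of the prescribed smoothness whose best approximation is unbounded. On every neighborhood of this density, every estimator has worst-case $L_1$ error at least $\exp(-C\sqrt{\log n})$. Both results hold for the log-likelihood and for the pseudo log-likelihood used in neighborhood selection.

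**Keywords:** functional ANOVA, graphical model, minimax rate, mixed data, model misspecification

## 1. Introduction

A standard way to estimate a multivariate density is to expand its logarithm into main effects and interactions and to keep only the terms of low order. The retained terms describe a graph, and their low dimension is expected to determine the rate of convergence. This is the dimensionality reduction principle of Stone (1985, 1994). It underlies smoothing spline ANOVA density estimation (Gu, 2013), the graphical models of Jeon and Lin (2006), and the neighborhood selection method of Dong and Wang (2022) for mixed data.

A truncated expansion is seldom exact. Dong and Wang (2022) derive their rates when the conditional density of a node equals a known density times the exponential of a function in the model. This can fail even for a pairwise graphical model, because the logarithm of the conditional normalizing constant need not be additive. An estimator then aims at the minimizer of its population criterion, which we call the best approximation. Stone (1994) and Huang (2001) allow an incorrect model, but assume that the best approximation is bounded and smooth. That assumption concerns the solution of a nonlinear system of integral equations. To justify a truncated model as a nonparametric method, one needs to know whether it follows from assumptions on the data.

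The closest results come from optimal transport. Carlier and Laborde (2020) showed that the corresponding system with main effects only is well posed in $L_\infty$. For an unregularized problem with three variables and prescribed product marginals on pairs, Gladkov et al. (2022) proved that bounded dual solutions exist. Eckstein and Lakhal (2025) studied iterative fitting under general linear constraints, taking boundedness of the log-densities as a hypothesis. These results do not determine whether a misspecified interaction model can be estimated at the expected rate.

This paper makes two contributions. First, when each interaction has at most two continuous variables, we prove that the usual assumption holds automatically. This gives optimal uniform rates and consistent selection of interactions without a correct model. Second, and mainly, we show that the principle can fail with three continuous variables per interaction, however large a finite smoothness is prescribed. No estimator then attains any polynomial rate. The whole density can still be estimated at a polynomial rate, and so can its best pairwise approximation. An intermediate model can therefore be far harder than both.

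Section 2 defines best approximations, and Section 3 describes an estimator. Section 4 states the results. Section 5 constructs the counterexample, and Section 6 concludes. Proofs are in the appendices.

## 2. Best Approximations in Log-Density ANOVA Models

### 2.1 Notation and ANOVA Decomposition

Let $V=\{1,\dots,p\}$. Each variable is either *continuous*, with range $[0,1]^{D_j}$, or *categorical*, with a finite range. Densities and integrals refer to the product $\mu$ of the uniform probability measures.

The operator $E_j$ integrates out variable $j$. Write $E_S=\prod_{j\in S}E_j$, and let $M_A=E_{V\setminus A}$, so that $M_Ah$ is the marginal of $h$ on $A$. The ANOVA decomposition is

$$h=\sum_{A\subseteq V}h_{[A]},\qquad h_{[A]}=\prod_{j\in A}(I-E_j)\,M_Ah .$$

A *model* is a nonempty family $\mathcal A$ of subsets of $V$ that is closed under taking subsets. Its model space $\mathcal H$ consists of sums of integrable functions of $x_A$, $A\in\mathcal A$. The map $\Pi h=\sum_{A\in\mathcal A}h_{[A]}$ projects onto $\mathcal H$ and is orthogonal in $L_2(\mu)$. It is a fixed linear combination of the $M_A$, $A\in\mathcal A$, and $M_A\Pi=M_A$ for these sets.

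For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, let $\|h\|_s$ be the coordinatewise Hölder norm. It is the least common bound on $h$, its first $k$ derivatives in any one real coordinate, and the $\beta$-Hölder constant of the $k$th derivative in that coordinate. Let $\mathcal F(s,B)$ be the set of densities with $f\ge1/B$ and $\|f\|_s\le B$, where $B>1$.

### 2.2 Log-likelihood and Pseudo Log-likelihood

For functions $a,b$ bounded above and away from zero, consider

$$\ell(g)=\int (ae^g-bg)\,d\mu,\qquad g\in\mathcal H. \tag{1}$$

By strict convexity there is at most one minimizer. A bounded $g\in\mathcal H$ is the minimizer exactly when

$$\Pi(ae^g-b)=0. \tag{2}$$

For a density $f$ we use two choices.

- **(L)** $a=1$ and $b=f$. This is the log-likelihood, and $e^g$ is the best approximation to $f$ in Kullback–Leibler divergence.
- **(P)** $a=f$ and $b=\rho\,E_\alpha f$, where $\alpha$ is a node and $\rho$ is a known positive conditional density of that node with $\|\rho\|_s<\infty$. With $\eta=-g$, this is the population pseudo log-likelihood of Dong and Wang (2022).

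In either case the minimizer is denoted by $g_f$.

**Remark 1** The target under (P) can give the correct neighborhood even when it does not reproduce the conditional density. Suppose that
$$\log f(x_\alpha\mid x_{\setminus\alpha})=\eta_\alpha+\sum_k\eta_{\alpha k}-\log N(x_{\setminus\alpha})$$
with continuous terms. Let $\mathcal A$ be generated by the pairs $\{\alpha,k\}$, and let $\rho$ depend on $x_\alpha$ only. Let $h$ solve (2) in the additive model on the remaining variables, for the pair $(E_\alpha f/N,E_\alpha f)$. It exists by Theorem 1 below. Substitution in (2) gives $g_f=\log\rho-\eta_\alpha-\sum_k\eta_{\alpha k}+h$. This is the interaction screening identity (Vuffray et al., 2016; Shah et al., 2021).

## 3. Algorithm

We use a fixed number of Newton steps on separate subsamples, in the manner of classical one-step estimation. The purpose is to establish an attainable rate, and we make no claim about computational cost.

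Let $d_*\ge1$ be the largest total dimension of the continuous variables in a set of $\mathcal A$, and let $d_V$ be the total dimension of all continuous variables. Put

$$r_n=(\log n/n)^{s/(2s+d_*)},\qquad c=s/(2s+d_V+1),\qquad J=\lceil1/c\rceil .$$

For fixed $g$ and $\psi$, the integral $\int(ae^g-b)\psi$ is the expectation of

$$\int e^g\psi-\psi(X)\quad\text{under (L)},\qquad (e^g\psi)(X)-E_\alpha(\rho\psi)(X)\quad\text{under (P)}. \tag{3}$$

Estimate $M_A(ae^g-b)$ by an orthogonal series whose coefficients are sample means of (3). The basis consists of tensor-product Legendre polynomials of coordinate degree at most $\lceil s\rceil$ on cells of side of order $r_n^{1/s}$, multiplied by indicators of categories. Combining these marginals gives an estimate $\hat S(g)\in\mathcal H$ of $S(g)=\Pi(ae^g-b)$.

**Algorithm 1**

1. Split the sample into $J+1$ parts of nearly equal size.
2. From the first part, compute the series estimate of the full density, with cells of side of order $(\log n/n)^{1/(2s+d_V)}$. Let $\tilde f$ be a nearest element of $\mathcal F(s,B)$ in the supremum norm, and let $\tilde a$ be the corresponding value of $a$.
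3. Set $g^{(0)}=g_{\tilde f}$ and $Th=\Pi(\tilde ae^{g^{(0)}}h)$.
4. For $j=1,\dots,J$, use a new part to compute $g^{(j-1)}-T^{-1}\hat S(g^{(j-1)})$. Let $g^{(j)}$ be a nearest element of $\{g_f:f\in\mathcal F(s,B)\}$.
5. Return $\hat g=g^{(J)}$.

## 4. Theoretical Analysis

**Condition 1** *Every set in $\mathcal A$ contains at most two continuous variables. If one variable $\alpha$ belongs to every maximal set, as in neighborhood selection, it need not be counted.*

**Theorem 1** *Assume Condition 1. For continuous $a,b$ with values in $[1/B,B]$, criterion (1) has a continuous minimizer $g(a,b)$. For any two such pairs,*

$$\|g(a,b)\|_\infty\le C,\qquad \|g(a,b)-g(a',b')\|_\infty\le C(\|a-a'\|_\infty+\|b-b'\|_\infty).$$

*If also $\|a\|_s,\|b\|_s\le B$, then $\|g(a,b)\|_s\le C$. The constants depend only on $B$, $s$, $p$ and the ranges of the variables.*

**Theorem 2** *Assume Condition 1. Under either criterion there is a constant $C$ such that*

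$$\sup_{f\in\mathcal F(s,B)}P_f\big(\|\hat g-g_f\|_\infty>Cr_n\big)\le C/n .$$

Under (L), a density depending only on $x_A$, $A\in\mathcal A$, has $g_f=\log f$. The classical minimax rate for uniform estimation of a Hölder density in $d_*$ dimensions is $r_n$ (Khas'minskii, 1978; Stone, 1983), so the rate in Theorem 2 is optimal.

**Corollary 1** *Assume Condition 1, and select $A\in\mathcal A$ when $\|\hat g_{[A]}\|_\infty>2^pCr_n$. With probability at least $1-C/n$, no vanishing component of $g_f$ is selected, and every component with supremum norm above $2^{p+1}Cr_n$ is selected.*

The main result shows that "two" in Condition 1 cannot be replaced by "three".

**Theorem 3** *There is an absolute constant $c_0$ with the following property. Let $s>0$, let $D>c_0s$ be an integer, and take criterion (L), or criterion (P) with $\rho=1$. There exist finitely many variables, each categorical or with range $[0,1]^D$, a model whose sets contain at most three continuous variables, and a positive density $f_*$ with $\|f_*\|_s<\infty$, such that:*

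*(a) The best approximation $g_{f_*}$ exists and is not essentially bounded.*

*(b) There is a constant $C$ such that, for every $\tau>0$ and all sufficiently large $n$,*

$$\inf_{\hat g}\ \sup_f\ P_f\Big(\|\hat g-g_f\|_{L_1}\ge e^{-C\sqrt{\log n}}\Big)\ge\frac13 .$$

*The infimum is over all estimators based on $n$ observations. The supremum is over positive densities with $\|f-f_*\|_s\le\tau$ for which $g_f$ is bounded.*

The variables, the model and $f_*$ do not depend on $n$. For small $s$ one may take $D=1$. For any $s$, splitting each vector into its coordinates gives an example with scalar variables and interactions of a higher fixed order.

## 5. Construction of the Counterexample

The building block, which we call a *switch*, has two positions and two signs. When both positions lie in a small cube, the signs almost always agree. No set of the model contains both signs, so the marginals barely register how rare disagreement is. We use the rare states of $m$ switches to make disagreement much rarer in another $m$ switches, on smaller cubes. Three groups of switches take turns in this role. The exponent of the rarity grows faster than the exponent of the cube size.

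### 5.1 Variables and Model

Set $R=200$ and $m=c_0=8R^2$. Let $1/\epsilon$ be a large integer, and put

$$\epsilon_t=\epsilon^{R^t},\qquad \lambda_t=\log(1/\epsilon_t),\qquad \delta_t=\epsilon_t^D .$$

There are three groups, indexed by $i=1,2,3$. "Group $t$" means the group with $i\equiv t \pmod 3$. Each group has $m$ switches, and switch $k$ of group $i$ consists of:

- two *positions* $x_k,y_k\in[0,1]^D\times\{1,\dots,1/\delta_i\}$;
- two *signs* $\xi_k,\zeta_k\in\{-1,1\}$;
- a *label* $\sigma_k\in\{1,\dots,m\}\times\{-1,1\}$.

A position is one continuous variable together with one categorical variable. We view its range as a disjoint union of cubes, and call the corner $0$ of the first cube the origin. The maximal sets of the model are

$$\{x_k,y_k,\sigma_k,\xi_k,u\}\quad\text{and}\quad\{x_k,y_k,\sigma_k,\zeta_k,u\}, \tag{4}$$

where $u$ is any position or sign in the next group. Each contains at most three continuous variables.

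### 5.2 The Recursion

We first define cutoff functions $\chi_t,\tilde\chi_t$ on the positions of group $t$. For $t=1,2,3$, both are the indicator of the first cube.

For $t\ge4$, fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[0,1]^D$ and vanishes on $[0,\infty)^D\setminus[0,2]^D$. On the first cube set $\tilde\chi_t(x)=\chi(\epsilon_ix/\epsilon_t)$ and $\chi_t(x)=\tilde\chi_t(x/2)$. On the other cubes set both to zero.

Both functions equal one on the subcube $I_t=[0,\epsilon_t/\epsilon_i]^D$ of the first cube, which has measure $\delta_t$. Moreover $\chi_t=1$ wherever $\tilde\chi_t\ne0$. The support of $\chi_t$ has measure at most $4^D\delta_t$ and, for $t\ge4$, lies in $I_{t-3}$.

For switch $k$ of group $t\ge1$ and $z=\pm1$, define

$$v_{t,k}=\tilde\chi_t(x_k)\tilde\chi_t(y_k)\frac{\xi_k-\zeta_k}{2},\qquad \kappa_{t,k}=\chi_t(x_k)+\chi_t(y_k),$$

$$c_t(k,z)=\kappa_{t,k}+1\{\xi_k=z\}+1\{\zeta_k=z\}.$$

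On group 3 also define $v_{0,k}=(\xi_k-\zeta_k)/2$. Let $N_t$ count the indices $k$ with $v_{t,k}\ne0$. Start with $\theta_0=\lambda_0^2$ and the density $P_0=C_0e^{-7\theta_0N_0/2}$, where $1\le C_0\le2^m$. For $t\ge1$, set

$$U_t=\theta_{t-1}\sum_{l=1}^m v_{t-1,l}\,c_t(\sigma_l),\qquad P_t=\frac{P_{t-1}e^{U_t}}{\prod_{k=1}^mZ_t(\kappa_{t,k})},\qquad \theta_t=\frac27\log Z_t(2). \tag{5}$$

The sum is over the switches of group $t-1$, and the product is over those of group $t$.

To define $Z_t$, let $U_t^{k,\kappa}$ be $U_t$ with $\kappa_{t,k}$ replaced by a number $\kappa\in[0,2]$ and every other $\kappa_{t,k'}$ replaced by zero. Then

$$Z_t(\kappa)=\int P_{t-1}e^{U_t^{k,\kappa}}\Big/\int P_{t-1}. \tag{6}$$

In these integrals the two positions of switch $k$ are held at the origin and all other variables are integrated out. Permuting the switches of group $t$, together with the label values of group $t-1$, shows that $Z_t$ does not depend on $k$.

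Expanding $U_t$ shows that $\log(P_t/P_0)$ belongs to the model (4). So does each $v_{t,k}$.

**Proposition 1** *Let $\nu=D/(4R^2)-2s>0$. If $\epsilon$ is small enough, then for every $t\ge1$:*

*(i) $\lambda_t^2\le\theta_t\le\lambda_t^3$;*

*(ii) $P_t\le e^{-3\theta_t}$ wherever $N_t\ge1$;*

*(iii) $\|\Pi P_t-\Pi P_{t-1}\|_s\le C\epsilon_t^\nu$, with $C$ independent of $t$ and $\epsilon$.*

*Moreover $\Pi P_0=1$, and both $P_t$ and $\log P_t$ converge in $L_1$.*

Adding $v_{t,1}$ to $\log P_t$ therefore changes it by at least $e^{-2D\lambda_t}/2$ in $L_1$, while changing $P_t$ by at most $2e^{-3\lambda_t^2}$. By (iii), the marginals remain those of a function close to one in $\|\cdot\|_s$. Appendix B turns these facts into Theorem 3.

## 6. Conclusion

For the pairwise models used in nonparametric graph estimation, smoothness and positivity of the density imply the regularity that earlier theory assumed. The same holds for three-way neighborhood models, and arbitrary categorical interactions may be added. Beyond Condition 1, regularity of the best approximation is a separate assumption, and without it polynomial rates can be impossible.

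The positive results treat $p$ as fixed. The counterexample is a large, specially designed model, and it does not show that every model violating Condition 1 fails. It uses categorical variables and needs $D$ to grow with $s$. We do not know whether failure occurs with continuous variables alone, or in a fixed model with infinitely differentiable densities.

## Appendix A. Proofs of Theorems 1 and 2

For $S\subseteq V$, write $h^S=\prod_{j\in S}(I-E_j)h$. This is the sum of the components $h_{[A]}$ with $A\supseteq S$. If $h\in\mathcal H$, then $\psi(x_S)h^S\in\mathcal H$ for every bounded $\psi$. Consequently, for bounded $r$ and bounded $h\in\mathcal H$,

$$\Pi r=0\quad\Longrightarrow\quad M_S(rh^S)=0. \tag{7}$$

**Lemma 1** *For any model and any $1/K\le w\le K$, the map $T_wh=\Pi(wh)$ is invertible on the bounded functions in $\mathcal H$, with $\|T_w^{-1}\|\le C(K,p)$. If $w$ is continuous, the same holds on the continuous functions in $\mathcal H$.*

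**Proof:** Put $\phi=T_wh$ and $|h|_S=(M_Sh^2)^{1/2}$. Apply (7) to $r=wh-\phi$ and use the Cauchy–Schwarz inequality. This gives

$$|h^S|_S\le K\|\phi\|_\infty+K^2|h-h^S|_S .$$

The function $h-h^S$ is a signed sum of the $E_Th$ with $\emptyset\ne T\subseteq S$. Jensen's inequality gives $|E_Th|_S\le|h|_{S\setminus T}$. Induction on $|S|$ yields $\|\,|h|_S\|_\infty\le C\|\phi\|_\infty$, and $S=V$ gives $\|h\|_\infty\le C\|T_wh\|_\infty$.

This bound is uniform along the segment from $1$ to $w$. Since $T_1$ is the identity, finitely many Neumann series steps along the segment prove invertibility. □

**Lemma 2** *For any model, suppose that $1/K\le a,b\le K$ and that (2) has a solution with $\|g\|_\infty\le K$. Then (2) has a bounded solution throughout a supremum-norm ball about $(a,b)$ whose radius depends only on $K$ and $p$. The solution map is infinitely differentiable there, and each derivative is bounded in terms of $K$, $p$ and its order. The same holds within continuous functions. Any two such triples satisfy*

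$$\|g-g'\|_\infty\le C(K,p)\,(\|a-a'\|_\infty+\|b-b'\|_\infty). \tag{8}$$

**Proof:** Every derivative of $(a,b,g)\mapsto\Pi(ae^g-b)$ is bounded on bounded sets. The derivative in $g$ is $T_{ae^g}$, so Lemma 1 and the implicit function theorem give the local assertions. For (8), set $w=a\int_0^1e^{g'+r(g-g')}dr$. Then $T_w(g-g')=\Pi\{b-b'-(a-a')e^{g'}\}$, and Lemma 1 applies. □

The next lemma is an analogue, for criterion (1) and mixed data, of the three-variable bound of Gladkov et al. (2022).

**Lemma 3** *Assume Condition 1, and let $a,b$ be continuous with values in $[1/B,B]$. Every continuous solution of (2) satisfies $\|g\|_\infty\le C$.*

**Proof:** If a variable $\alpha$ lies in every maximal set, (2) holds separately for each value of $x_\alpha$. We may therefore assume that every set has at most two continuous variables.

The function $\varphi(r)=ae^r-br$ is convex and satisfies $|r|/B-C\le\varphi(r)\le Be^r+B|r|$. By (7) and convexity, $M_S\varphi(g)\le M_S\varphi(g-g^S)$. Hence

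$$M_S|g|\le C\{1+M_Se^{g-g^S}+M_S|g-g^S|\}. \tag{9}$$

Equation (2) also gives $M_Ae^g\le B^2$ for $A\in\mathcal A$.

Taking $S=\emptyset$ in (9) bounds $\int|g|$. For $S=\{j\}$ we have $g-g^S=E_jg$, so Jensen's inequality and (9) bound $M_{\{j\}}|g|$ uniformly.

Let $\omega$ collect the categorical variables. Group the ANOVA components by their continuous variables:

$$g=G_0(\omega)+\sum_jG_j(x_j,\omega)+\sum_{j<k}G_{jk}(x_j,x_k,\omega).$$

Since $\omega$ has finitely many values, the preceding bounds control $G_0$ and every $G_j$ uniformly. If $G_{jk}\ne0$, then $\{j,k\}\in\mathcal A$. Jensen's inequality and $M_{\{j,k\}}e^g\le B^2$ give $G_0+G_j+G_k+G_{jk}\le C$. Thus every $G_{jk}$ is bounded above. It has mean zero in each continuous argument, so $E_j|G_{jk}|$ and $E_k|G_{jk}|$ are uniformly bounded.

Finally take $S=\{j,k\}$, for which $g^S=G_{jk}$. The function $g-G_{jk}$ is bounded above. Each of its two-variable terms has an argument outside $S$, so $M_S|g-G_{jk}|\le C$. Now (9) bounds $M_S|g|$, and hence $|G_{jk}|$. □

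**Proof of Theorem 1:** Existence follows by a continuation argument in the spirit of Carlier and Laborde (2020). Join $(1,1)$, whose solution is zero, to $(a,b)$ by a segment. The points having a continuous solution form an open set by Lemma 2 and a closed set by Lemma 3 and (8). This proves existence and the first two bounds.

Fix a continuous variable $j$ on which $g$ depends. For each $x_j$, the function $(g-E_jg)(x_j,\cdot)$ solves (2) in the model $\{A\subseteq V\setminus\{j\}:A\cup\{j\}\in\mathcal A\}$, for the pair

$$\big(a(x_j,\cdot)e^{E_jg},\ b(x_j,\cdot)\big).$$

The factor $e^{E_jg}$ is bounded above and below and is free of $x_j$. As one real coordinate of $x_j$ varies, this pair traces a curve of bounded Hölder-$s$ norm in the space of continuous functions. Compose it with the solution map of Lemma 2. The chain rule bounds the Hölder-$s$ norm of $g$ in that coordinate. □

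**Proof of Theorem 2 and Corollary 1:** The sets used in Algorithm 1 are compact by the Arzelà–Ascoli theorem and Theorem 1, so measurable nearest points exist.

Fix $g$ with $\|g\|_s\le C$, and let $h$ be the cell side. The series approximation of each marginal has bias $O(h^s)$. For a normalized basis function, the variable (3) has bounded variance and is $O(h^{-d_*/2})$. Bernstein's inequality and a union bound make all coefficient errors $O(\sqrt{\log n/n})$ with probability $1-O(1/n)$. Only boundedly many basis functions are nonzero at any point. Therefore $\|\hat S(g)-S(g)\|_\infty\le Cr_n$. Sample splitting lets us apply this bound at each step.

The same argument gives $\|\tilde f-f\|_\infty\le Cn^{-c}$. Write $\Delta_j=\|g^{(j)}-g_f\|_\infty$. Theorem 1 gives $\Delta_0\le Cn^{-c}$.

We have $S(g^{(j)})=T_w(g^{(j)}-g_f)$, where $w=a\int_0^1e^{g_f+r(g^{(j)}-g_f)}dr$ is within $C(n^{-c}+\Delta_j)$ of $\tilde ae^{g^{(0)}}$. Taking a nearest point at most doubles the error. Lemma 1 thus gives

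$$\Delta_{j+1}\le C\{(n^{-c}+\Delta_j)\Delta_j+r_n\}.$$

Since $r_n=O(n^{-c})$, we obtain $\Delta_J\le C(n^{-c(J+1)}+r_n)\le Cr_n$. The corollary follows from $\|h_{[A]}\|_\infty\le2^p\|h\|_\infty$. □

## Appendix B. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1:** Constants $C$ are independent of $t$ and $\epsilon$, and $\epsilon$ is below a threshold independent of $t$. The letter $A$ denotes a maximal set in (4). A switch *agrees* if its two signs are equal. Note that $c_t(k,z)>3$ requires $\xi_k=\zeta_k=z$ and $\kappa_{t,k}>1$.

At stage $t$, call a quantity *negligible* if its absolute value is at most $\exp\{C\lambda_t-\lambda_t^2/(4R^8)\}$. Such a quantity is smaller than any fixed power of $\delta_t$. If $\theta_j\ge\lambda_j^2$ and $j\ge\max(t-4,0)$, then $e^{C\lambda_t-\theta_j/4}$ is negligible.

Let $\Gamma=mD$. We prove (i) and the following statements together, by induction on $t$:

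$$Z_t\ge\tfrac12,\qquad |Z_t(\kappa)-1|\le e^{-\theta_{t-1}/4}\ \text{ for }\kappa\le1,\qquad \big|\log Z_t(\kappa)-m\theta_{t-1}(\kappa-\tfrac32)_+\big|\le\Gamma\lambda_t; \tag{10}$$

$$M_A|P_t-P_{t-1}|\le\delta_t^{1/2}\quad\text{at every nonexceptional }x_A; \tag{11}$$

$$|M_A(P_t-P_{t-1})|\le C\delta_{\max(t-2,1)}^{1/2}\quad\text{at every }x_A. \tag{12}$$

Here $x_A$ is *exceptional* if it includes both positions of a switch $k$ of group $t$ and $\kappa_{t,k}>1$.

No set (4) contains two signs of one group, so $M_AP_0=1$ and $\Pi P_0=1$. By (12) at earlier stages, all model marginals of $P_{t-1}$ lie in $[1/2,2]$. This includes the denominator in (6).

*Step 1: pointwise bounds.* If $j\ge1$ and $v_{j,k}\ne0$, then $Z_j(\kappa_{j,k})=e^{7\theta_j/2}$. Regrouping (5) gives

$$P_t=C_0e^{-7\theta_tN_t/2}\prod_{j=1}^tW_j, \tag{13}$$

$$W_j=\exp\Big[\theta_{j-1}\sum_{l:\,v_{j-1,l}\ne0}\big\{v_{j-1,l}\,c_j(\sigma_l)-\tfrac72\big\}\Big]\prod_{k:\,v_{j,k}=0}Z_j(\kappa_{j,k})^{-1}.$$

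Whenever (10) holds at level $j$, we have $W_j\le2^me^{\Gamma\lambda_j}$. Indeed, the exponent is at most $m\theta_{j-1}(\max c_j-7/2)_+$. If this is positive, the maximum is $\kappa_{j,k}+2$ for an agreeing switch $k$. The factor $Z_j(\kappa_{j,k})^{-1}$ then cancels it up to $e^{\Gamma\lambda_j}$.

The bound improves to $W_j\le2^me^{2\Gamma\lambda_j-\theta_{j-1}/4}$ in either of two situations.

- **(V1)** Some $l$ has $v_{j-1,l}\ne0$ and $c_j(\sigma_l)\le3$.
- **(V2)** Some $k$ has $\kappa_{j,k}=2$ and $\xi_k=\zeta_k=z$, but group $j-1$ lies outside
$$G_j(k,z)=\{v_{j-1,l}>0\text{ and }\sigma_l=(k,z)\text{ for all }l\}.$$

Under (V1), one summand is at most $-1/2$. Under (V2), the factor of switch $k$ pays for $m$ summands of the largest possible size, $1/2$. Either some $l$ contributes at most $1/4$, or some label points to another agreeing switch $k'$ with $\kappa_{j,k'}>7/4$. In the second case, $k'$ supplies an additional factor of at most $e^{\Gamma\lambda_j-m\theta_{j-1}/4}$.

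*Step 2: proof of (10) and (i).* By Step 1 at earlier levels, $C_0\prod_{j<t}W_j\le e^{\Gamma\lambda_t/2}$. Together with (13) for $P_{t-1}$, this gives the upper bound on $\log Z_t$.

On $\{N_{t-1}=0\}$ we have $U_t^{k,\kappa}=0$. Elsewhere $P_{t-1}\le e^{\Gamma\lambda_t/2-\theta_{t-1}/2}$, and the same bound holds for $P_{t-1}e^{U_t^{k,\kappa}}$ when $\kappa\le1$. This proves the first two assertions of (10), and the lower bound on $\log Z_t$ for $\kappa\le3/2$.

For $\kappa>3/2$, restrict the numerator of (6) to the following event:

- Switch $k$ has both signs equal to one.
- Every switch of group $t-1$ has signs $(1,-1)$ and label $(k,1)$. If $t\ge2$, its positions lie in $I_{t-1}$.
- Every remaining switch agrees and has both positions outside the first cube.

This event has measure at least $C^{-1}\delta_{t-1}^{2m}$. On it, for $1\le j<t$,

$$W_j=\begin{cases}e^{m\theta_{j-1}/2}Z_j(2)^{-1}Z_j(0)^{1-m},&j\equiv t,\\ 1,&j\equiv t-1,\\ Z_j(0)^{-m},&j\equiv t+1.\end{cases}$$

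Each is at least $2^{-m}e^{-\Gamma\lambda_j}$. Hence

$$\log Z_t(\kappa)\ge m\theta_{t-1}(\kappa-\tfrac32)-2mD\lambda_{t-1}-\Gamma\sum_{j<t}\lambda_j-Ct,$$

which completes (10). Taking $\kappa=2$ gives $m\theta_{t-1}/8\le\theta_t\le m\theta_{t-1}$. Since $m=8R^2\le R^3$, this proves (i). Assertion (ii) follows from (13).

From now on, write

$$T_{k,\kappa}=P_{t-1}e^{U_t^{k,\kappa}}/Z_t(\kappa).$$

This equals $C_0\prod_{j<t}W_j$ times a last factor that obeys the bounds of Step 1, with the modified values of $c_t$. Thus $P_t$ and $T_{k,\kappa}$ are at most $e^{C\lambda_t}$. They are negligible wherever (V1) or (V2) occurs at a level $j$ with $\max(t-3,1)\le j\le t$.

*Step 3: derivatives and conditional integrals.* The exponent $U_j^{k,\kappa}$ is affine in $\kappa$, with slope at most $m\theta_{j-1}$ in absolute value. The $r$th derivative of $\log Z_j$ is therefore a cumulant bounded by $C_r(m\theta_{j-1})^r$. Since $m\theta_j\le\epsilon_j^{-1}$, in any real coordinate we have

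$$|\partial^r\log P_t|\le C_r\epsilon_t^{-2r},\qquad |\partial^rP_t|\le C_r\epsilon_t^{-2r}P_t\qquad(r\ge1). \tag{14}$$

Let $F$ be $P_{t-1}$ or $T_{k,\kappa}$, with $\kappa$ fixed. Consider a position in group $j$, where $j\in\{t-3,t-2,t-1\}$. If $j\le0$, then $F$ does not depend on it. Otherwise it enters only through cutoffs of levels at most $j$, so the gradient of $\log F$ in that position is at most $C\epsilon_j^{-2}$.

A cube of side $\epsilon_j^2$ has measure at least $\delta_j^3$. Holding this position fixed, instead of integrating it, thus increases an integral of $F$ by a factor of at most $C\delta_j^{-3}$. Holding a sign or label fixed costs at most $2m$. Holding fixed both $x_A$ and all positions of group $t$ costs at most

$$C\delta_{t-3}^{-6m}\delta_{t-1}^{-9}=C\delta_{t-1}^{-57}. \tag{15}$$

The integral of $P_{t-1}$ is at most two. The function $T_{k,\kappa}$ is constant in the positions of switch $k$ on the support of $\chi_t$. With those positions fixed there, its integral is the denominator of (6), which is also at most two. So (15) bounds the conditional integrals of $P_{t-1}$, and those of $T_{k,\kappa}$ when $\kappa_{t,k}>1$.

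*Step 4: proof of (11).* We claim that, up to a negligible term,

$$P_t\le2^mP_{t-1}+2^m\sum_{k:\,\kappa_{t,k}>1}T_{k,\kappa_{t,k}}. \tag{16}$$

If no agreeing switch has $\kappa_{t,k}>1$, then $c_t\le3$. In that case either $U_t=0$ or (V1) occurs.

Otherwise, let $k$ be such a switch, with common sign $z$. It has $\kappa_{j,k}=2$, where $j=t$ for $t\le3$ and $j=t-3$ for $t\ge4$. Unless (V2) occurs at level $j$, every label of group $t-1$ equals $(k,z)$, and then $U_t=U_t^{k,\kappa_{t,k}}$. This proves (16).

Let $\mathcal B_k=\{\kappa_{t,k}>1\}$. Outside $\bigcup_k\mathcal B_k$, the difference $P_t-P_{t-1}$ is negligible by (V1) and (10). Given a nonexceptional $x_A$, this union has measure at most $C\delta_t$, because at least one free position must lie in the support of $\chi_t$. By (15) and (16),

$$M_A|P_t-P_{t-1}|\le C\delta_t\delta_{t-1}^{-57}=C\delta_t^{143/200}\le\delta_t^{1/2}.$$

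*Step 5: proof of (12).* It remains to treat an exceptional $x_A$. It consists of the positions and label of a switch $k$ of group $t$, one of its signs, and a variable $u$ of group $t+1$. Put $\kappa=\kappa_{t,k}>1$.

Outside $\bigcup_{k'\ne k}\mathcal B_{k'}$, the difference $P_t-T_{k,\kappa}$ is negligible. Indeed, the other normalizers differ negligibly from one, and $U_t\ne U_t^{k,\kappa}$ implies (V1) for both functions. The union contributes at most $C\delta_t^2\delta_{t-1}^{-57}$ to either marginal. It therefore suffices to compare $M_AT_{k,\kappa}$ with $M_AP_{t-1}$.

*The case $t\ge4$.* The positions of switch $k$ lie in $I_{t-3}$. Keep them fixed, and allow any $\kappa\in[0,2]$ in $T_{k,\kappa}$.

Where switch $k$ disagrees, (V1) gives $T_{k,\kappa}\le2P_{t-1}$ up to a negligible term. On that event $P_{t-3}$ is negligible by (ii). The point $x_A$ is nonexceptional at stages $t-2$ and $t-1$. By (11) at those stages, disagreement contributes $O(\delta_{t-2}^{1/2})$ to $M_AT_{k,\kappa}$.

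Suppose next that $\xi_k=\zeta_k=z$. By (V2), we may restrict group $t-1$ to $G_{t-3}(k,z)$ at negligible cost. All its switches then disagree, so $c_{t-1}\le3$. By (V1), we may further restrict to $N_{t-2}=0$. On the resulting set, the terms coupling group $t-1$ to other groups behave as follows:

- The terms $U_j$ with $j\equiv t$ and $j\le t-3$, and the term $U_t^{k,\kappa}$, depend only on group $t-1$ and $\kappa$. This holds because every label points to $(k,z)$.
- The term $U_{t-1}$ vanishes.
- The terms $U_j$ with $j\equiv t-1$ and $1\le j\le t-4$ do not depend on group $t-1$, because $c_j$ is identically three.

Hence the restricted $T_{k,\kappa}$ is a function of group $t-1$ times a function of the remaining variables. The second factor is free of $\kappa$ and $z$. The first has the same integral for $z=1$ and $z=-1$, by relabeling. It follows that

$$M_AT_{k,\kappa}=\beta_\kappa Q(u,\sigma_k)+O(\delta_{t-2}^{1/2}),$$

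where $\beta_\kappa$ is a number and $Q$ is a probability density independent of $\kappa$.

Integrating over $u$, $\sigma_k$ and the sign shows that $\beta_\kappa$ is within $O(\delta_{t-2}^{1/2})$ of the denominator in (6). Since $T_{k,0}-P_{t-1}$ is negligible, the case $\kappa=0$ gives $Q\le5$. Subtracting that case proves (12).

*The case $t\le3$.* Here $\kappa=2$, and disagreement of switch $k$ is negligible because of the division by $Z_t(2)$. By (V2), we may restrict to $\xi_k=\zeta_k=z$ and $G_t(k,z)$, for $z=\pm1$. For $t\ge2$, (V1) at level $t-1$ also lets us impose $N_{t-2}=0$.

For $t=3$ we make two further restrictions. Since $v_{0,k}=0$, (V2) at level one excludes agreeing switches of group 1 with $\kappa_{1,l}=2$. The condition $N_1=0$ excludes disagreeing ones. We may thus impose $\kappa_{1,l}\le1$ for all $l$, and then $N_0=0$ by (V1).

On the restricted set, $T_{k,2}$ is constant up to a negligible relative error. Under the uniform distribution on that set, the joint density of $u$, $\sigma_k$ and one sign of switch $k$ is one for $t=1,2$, and $1+O(\delta_1)$ for $t=3$. By induction, both $M_AP_{t-1}$ and the denominator in (6) equal $1+O(\delta_1^{1/2})$. This proves (12) and closes the induction.

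*Step 6: smoothness and convergence.* Fix an integer $q\ge2s$. By (14) and the boundedness of the marginals, $\|M_A(P_t-P_{t-1})\|_q\le C\epsilon_t^{-2q}$. The one-dimensional interpolation inequality

$$\|h\|_s\le C\|h\|_\infty^{1-s/q}\|h\|_q^{s/q} \tag{17}$$

and (12) give $\|M_A(P_t-P_{t-1})\|_s\le C\epsilon_t^{D/(4R^2)-2s}$. This proves (iii).

Choose $A$ whose switch is outside group $t$. Integrating (11) gives $\|P_t-P_{t-1}\|_{L_1}\le\delta_t^{1/2}$. For $t\ge2$, (5) and (10) give

$$\|\log P_t-\log P_{t-1}\|_{L_1}\le C\theta_{t-1}\delta_{t-1}^2+Ce^{-\theta_{t-1}/4}.$$

Both bounds are summable. □

**Proof of Theorem 3:** Fix $\epsilon$ so small that Proposition 1 holds and $\|\Pi P_t-1\|_s\le1/200$ for all $t$. Constants may now depend on $\epsilon$. We first treat (L).

*Putting $P_0$ in the model.* For each switch $k$ of group 3, add $N_*$ signs $w_{kj}$. Add the sets $\{w_{kj},\xi_k\}$ and $\{w_{kj},\zeta_k\}$ to the model. Choose the integer $N_*$ and $\beta>0$ so that

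$$N_*\log\cosh(2\beta)=\tfrac72\theta_0,\qquad \gamma=\tanh(2\beta)\le\tfrac18 .$$

Define the conditional density

$$K=\prod_{k,j}\frac{e^{\beta w_{kj}(\xi_k+\zeta_k)}}{\cosh\{\beta(\xi_k+\zeta_k)\}}=\prod_{k,j}\Big(1+\gamma w_{kj}\frac{\xi_k+\zeta_k}{2}\Big).$$

The product of the denominators is proportional to $P_0$. Thus $\log(P_tK)$ belongs to the enlarged model.

We keep $\Pi$ for the projection in the original model. For $P\ge0$ with $\|\Pi P-1\|_\infty\le1/100$, choose $h_k\in\operatorname{span}\{1,\xi_k,\zeta_k\}$ so that

$$\int(\Pi P)h_k\phi=\gamma\int P\,\frac{\xi_k+\zeta_k}{2}\,\phi,\qquad \phi=1,\xi_k,\zeta_k .$$

The Gram matrix is entrywise within $1/100$ of the identity, and the right sides are at most $1.01\gamma$ in absolute value. Hence $h_k$ exists and $|h_k|\le1/2$. Set

$$f[P]=\frac{\Pi P}{\int P}\prod_{k,j}(1+w_{kj}h_k).$$

This density is bounded away from zero, uniformly in $P$. It has the same marginals as $PK/\int P$ on every set of the enlarged model. By (2), whenever $\log(P/P_0)$ is a bounded function in the original model,

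$$g_{f[P]}=\log\Big(PK\Big/\int P\Big). \tag{18}$$

*The limit.* Put $f_t=f[P_t]$. By Proposition 1, $f_t$ converges in $\|\cdot\|_s$ to a positive density $f_*$. Also $g_{f_t}$ converges in $L_1$ to a model function $g_*$, and $e^{g_{f_t}}\to e^{g_*}$ in $L_1$. Passing to the limit in the inequality that defines the minimizer shows that $g_*=g_{f_*}$.

*Two nearby densities.* Let $P_t'=P_te^{v_{t,1}}$ and, for large $t$, let $f_t'=f[P_t']$. By (ii), $\|P_t'-P_t\|_\infty\le2e^{-3\theta_t}$. Therefore

$$\|f_t'-f_t\|_\infty\le Ce^{-3\lambda_t^2}. \tag{19}$$

The derivative bounds (14) also hold for $P_t'$. Interpolation by (17) gives $\|f_t'-f_t\|_s\to0$, so $f_t'\to f_*$ in $\|\cdot\|_s$.

By (18), $g_{f_t'}-g_{f_t}$ equals $v_{t,1}$ plus a constant. Under $\mu$, the function $v_{t,1}$ is symmetric about zero and has absolute value one on a set of measure at least $\delta_t^2/2$. Consequently,

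$$\|g_{f_t'}-g_{f_t}\|_\infty\ge1,\qquad \|g_{f_t'}-g_{f_t}\|_{L_1}\ge\delta_t^2/2. \tag{20}$$

If $g_{f_*}$ were bounded, Lemma 2 would make both sequences converge to it in the supremum norm. This contradicts (20) and proves (a).

For (b), use Le Cam's two-point argument. Take the least $t$ with $\lambda_t^2\ge\log n$. For large $n$, both densities are within $\tau$ of $f_*$, and $\lambda_t\le R\sqrt{\log n}$. By (19), their sample distributions have total variation distance $O(n^{-2})$. By (20), no estimate is at $L_1$ distance less than $\delta_t^2/4$ from both targets. Under one of the two densities, the error is therefore at least

$$\delta_t^2/4\ge\tfrac14e^{-2DR\sqrt{\log n}}$$

with probability at least $1/2-O(n^{-2})$.

*Criterion (P).* Add a variable $x_\alpha\in\{0,1\}$ to every maximal set. Replace each density $f$ above by the density $\bar f$ with

$$\bar f(1,\cdot)=c_1,\qquad \bar f(0,\cdot)=2f-c_1,$$

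where $c_1>0$ is a small constant. Then $E_\alpha\bar f=f$, and criterion (1) separates over the two values of $x_\alpha$.

At $x_\alpha=1$, the minimizer is the log-likelihood target for $f$ minus $\log c_1$. At $x_\alpha=0$, a bounded minimizer exists for small $c_1$ and all $f$ near $f_*$. This follows from Lemma 2 at the pair $(2f_*,f_*)$, whose solution is $-\log2$. Thus (a) carries over, as do (19) and (20) up to constant factors. This proves (b) for (P). □
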